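# Quantum Identification of Boolean Oracles with Persistent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the oracle identification problem (OIP), a black box holds one of $M$ known $N$-bit strings and we must say which one. It is known that $O(\sqrt N)$ quantum queries suffice when $M=\mathrm{poly}(N)$. We determine how far this bound extends when each bit in the box has been flipped independently, once and for all, with probability $\eta$. We assume that $N\le M\le \mathrm{poly}(N)$, that $1/N\le\eta\le 1/4$, and that any two candidates differ in more than $24\lceil\log M\rceil$ positions. (i) The worst-case query complexity is
$$\min_{k\ge1}\ \max\left\{\sqrt N\,(\eta N)^{\frac12-\frac1{k+1}},\ \sqrt{\eta^kM}\right\}$$
up to a factor $N^{o(1)}$, and up to polylogarithmic factors if $\eta\le N^{-\Omega(1)}$ or $M\le N^{2-\Omega(1)}$. (ii) The bound $\tilde O(\sqrt N)$ survives if and only if $\eta=\tilde O(\max\{N/M,1/N\})$. (iii) For constant $\eta$ the complexity is $\min\{\sqrt M,N\}\cdot N^{\pm o(1)}$, so $N^2$ candidates are enough to remove any polynomial speedup. Sparse random matrices attain all the lower bounds.

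## 1 Introduction

An *oracle* is a string of $N$ bits that an algorithm reads through queries. In the *oracle identification problem* of Ambainis, Iwama, Kawachi, Masuda, Putra and Yamashita [3], the oracle is promised to be one of the $M$ rows of a known matrix $S$, and the task is to name that row. They proved that $O(\sqrt N)$ quantum queries suffice for every $S$ with $M=N$, and stated that this remains true for $M=\mathrm{poly}(N)$. A proof appears in [4], where the bound is also shown to tolerate queries that return the correct bit only with probability $2/3$, provided that they act coherently.

In this paper we ask whether the bound also tolerates errors in the string itself. Each bit of the hidden row is flipped with probability $\eta$ before the computation starts, so repeating a query is of no help. If the rows are at pairwise distance a large enough multiple of $\log M$, the corrupted string still determines the row with high probability. The question is how many queries it takes to find it.

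Two algorithms suggest themselves. One runs Grover search over the rows and costs $\tilde O(\sqrt M)$. The other learns the whole corrupted string, including its roughly $\eta N$ errors, and costs $\tilde O(N\sqrt\eta)$. Both can be far above $\sqrt N$.

**Our Contribution.** Put
$$a_k=\sqrt N\,(\eta N)^{\frac12-\frac1{k+1}}=\frac{(\eta N)^{k/(k+1)}}{\sqrt\eta},\qquad b_k=\sqrt{\eta^kM},\qquad \Phi=\min_{k\ge1}\max\{a_k,b_k\},$$
where $k$ ranges over the integers. For $N\le M\le\mathrm{poly}(N)$, $1/N\le\eta\le1/4$ and rows separated as above, we prove the following.

(i) The worst-case quantum query complexity is $\Phi\cdot N^{\pm o(1)}$. It is $\tilde\Theta(\Phi)$ if $\eta\le N^{-\delta}$ or $M\le N^{2-\delta}$ for a fixed $\delta>0$.

(ii) It is $\tilde O(\sqrt N)$ exactly when $\eta=\tilde O(\max\{N/M,1/N\})$. With $N^2$ rows, the bound therefore tolerates only polylogarithmically many errors.

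(iii) For constant $\eta$ it is $\min\{\sqrt M,N\}\cdot N^{\pm o(1)}$. The classical worst-case complexity is $\tilde\Theta(N)$ throughout our range.

As $M$ grows, $\Phi$ alternates between plateaus and slopes. For $\eta=N^{-1/2}$ it begins as follows, and the plateaus approach $N^{3/4}$.

| $\log_N M$ | $[1,\frac32]$ | $[\frac32,\frac53]$ | $[\frac53,\frac{13}6]$ | $[\frac{13}6,\frac94]$ | $[\frac94,\frac{11}4]$ |
|---|---|---|---|---|---|
| $\Phi$ | $N^{1/2}$ | $M^{1/2}N^{-1/4}$ | $N^{7/12}$ | $M^{1/2}N^{-1/2}$ | $N^{5/8}$ |

The lower bounds come from one theorem about a simple parameter of $S$, which extends the maximum column weight $\#(S)$ used in [3].

**Related Results.** Without errors, Kothari [14] determined the worst-case complexity of OIP for all $N$ and $M$. The coherent error model of [4] comes from Høyer, Mosca and de Wolf [13]. Incoherent faults that occur afresh at each call can destroy the speedup even for Grover search [18]. In our model every call is perfect, and square matrices keep the bound $\tilde O(\sqrt N)$. Persistent errors have been studied in classical learning [11], and for the Bernstein–Vazirani matrix they lead to the Goldreich–Levin problem [1]. We know of no earlier tight bounds for general matrices with such errors.

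The closest work on the lower-bound side is that of Gilani and Zhou [10], who bound the cost of finding an all-ones certificate in a random string. They combine the compressed oracle of Zhandry [21] with an argument of Belovs [6], splitting the state according to whether it has recorded a threshold number of bits of a planted certificate. The hybrid argument and the two claims in the proof of our Theorem 2 follow this framework. Their exponent $5/9$ for triangle collision is the plateau $a_2$ at $M\approx N^2$, $\eta\approx N^{-2/3}$.

Their bound depends on how many certificates one query can push across the threshold, and in a random matrix this number can be polynomially large. Our new ingredient, Lemma 2, replaces the sharp threshold by a fractional one, chosen by a minimization problem. For random matrices, the total squared change at one query is then only polylogarithmic in the range that gives the slopes. The conditions it satisfies are those of a dual learning graph in the sense of Belovs and Rosmanis [7]. A different smoothing, by resampling, is used by Cornelissen, Gilani and Zhou for triangle finding; see the account in [16].

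On the upper-bound side, Lemma 1 adapts Ambainis's subset finding [2], in the learning graph form of Belovs [5] and with the sparse loading of Carette, Laurière and Magniez [9]. The partition of the rows in Theorem 1 resembles the density-restoring partition of [12]. The random elimination procedure is a standard way to find a vertex that beats all others; compare [20].

## 2 Formalization

As in [3], an $N\times M$ matrix $S$ has $N$ columns and $M$ rows. We identify an $N$-bit string with the set of positions of its $1$'s. Logarithms are binary, and $\ell=\lceil\log M\rceil$.

An algorithm alternates fixed unitaries with calls to $O_x:|j,b\rangle\mapsto(-1)^{bx_j}|j,b\rangle$ and ends with a projective measurement. For a string $s$, let $\mu_s$ be the distribution of $x=s\oplus z$, where the bits of $z$ are independently $1$ with probability $\eta$. Let $Q_\eta(S)$ be the least number of queries with which an algorithm, knowing $S$ and $\eta$, outputs $s$ with probability at least $2/3$ for every row $s$. The probability is over $x\sim\mu_s$ and the measurement.

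Call $S$ *separated* if any two rows differ in at least $\Delta=24\ell+1$ columns. Let $Q(N,M,\eta)$ be the maximum of $Q_\eta(S)$ over separated $N\times M$ matrices. We assume throughout that $N$ is large and that
$$N\le M\le N^c,\qquad 1/N\le\eta\le1/4$$
for a fixed $c$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides constants and powers of $\log N$. These may depend on $c$ and on other parameters declared fixed, but not on $\eta$.

For each pair of rows of a separated matrix, fix $\Delta$ columns in which they differ. The row that agrees with $x$ in most of these columns *beats* the other. By Hoeffding's inequality, the hidden row loses to a given row with probability at most $e^{-\Delta/8}\le M^{-3}$. Hence
$$\Pr[\text{the hidden row beats every other row}]\ge1-M^{-2}.\tag{1}$$

Besides Grover search [8], we use two known results.

**Proposition 1** ([14]). *If $x$ is promised to lie in a known set of $M'\ge N$ strings of length $N$, it can be identified with bounded error using $O(\sqrt{N\log M'})$ queries.*

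Let $X,Y\subseteq\{0,1\}^N$ be disjoint. A *representation* of $\Gamma:X\times Y\to\mathbb R$ is a family of real vectors with
$$\Gamma(x,y)=\sum_{j:\,x_j\ne y_j}\langle u_{x,j},v_{y,j}\rangle .$$
Its *cost* is the geometric mean of $\max_x\sum_j\|u_{x,j}\|^2$ and $\max_y\sum_j\|v_{y,j}\|^2$. By rescaling and taking direct sums, a sum of functions has a representation whose cost is at most the sum of their costs.

**Proposition 2** (dual adversary bound [17, 19]). *If the constant function $1$ has a representation of cost $q$, then $X$ can be distinguished from $Y$ with bounded error using $O(q)$ queries.*

## 3 General Upper Bounds

We begin with a search subroutine. Suppose we have a list of *items*. Item $i$ has a *key* $C_i$, which is a set of exactly $k$ columns, and a *test*, which depends only on the bits of $x$ in a set $E_i$ of at most $\tau$ columns. The item is *lit* if $C_i\subseteq x$. It is *good* if it is lit and passes its test.

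**Lemma 1.** *Fix $k\ge1$ and let $1\le W\le N$. Under the promise that $|x|\le W$ and at most $P$ items are lit, the existence of a good item can be decided with $O(\sqrt N\,W^{\frac12-\frac1{k+1}}+\tau\sqrt P)$ queries.*

*Proof.* Let $X$ and $Y$ be the promised inputs with and without a good item. Put $\beta=\frac12W^{-1/(k+1)}$ and $p(R)=\beta^{|R|}(1-\beta)^{N-|R|}$ for $R\subseteq[N]$.

For $x\in X$, fix a good item $i$, with key $\{c_1,\dots,c_k\}$. Let $p_x$ be $p$ conditioned on $R\cap C_i=\emptyset$, and put $R_h=R\cup\{c_1,\dots,c_h\}$. On the support of $p_x$ we have $p(R_h)=\beta^h(1-\beta)^{k-h}p_x(R)$, so
$$p_x(R)^2/p(R_h)\le2^k\beta^{-h}p_x(R)\qquad(0\le h\le k).\tag{2}$$

Every $y\in Y$ differs from $x$ somewhere in $C_i\cup E_i$. For $R\sim p_x$, exactly one of the following events therefore occurs, and their probabilities sum to $1$. We represent each probability separately. Vectors not specified are zero.

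*The strings differ in $R$.* With $\lambda=(N/W)^{1/4}$, take
$$u_{x,j}=\lambda^{2x_j-1}\sum_{R\ni j}\frac{p_x(R)}{\sqrt{p(R)}}\,\big|R,\ x\cap R\cap[j-1]\big\rangle,$$
$$v_{y,j}=\lambda^{2y_j-1}\sum_{R\ni j}\sqrt{p(R)}\,\big|R,\ y\cap R\cap[j-1]\big\rangle .$$
The powers of $\lambda$ cancel when $x_j\ne y_j$, and for each $R$ only the first difference in $R$ contributes. Every promised input satisfies $\sum_j\lambda^{4x_j-2}\le2\sqrt{NW}$. By (2), the cost is $O(\beta\sqrt{NW})$.

*They agree on $R_{h-1}$ and differ at $c_h$, for one $h$ with $1\le h\le k$.* Take
$$u_{x,c_h}=\sum_R\frac{p_x(R)}{\sqrt{p(R_{h-1})}}\,|R_{h-1},\,x\cap R_{h-1}\rangle,\qquad v_{y,j}=\sum_R\sqrt{p(R)}\,|R,\,y\cap R\rangle\quad(j\in[N]).$$
By (2), the cost is $O(\sqrt{N\beta^{1-k}})$.

*They agree on $R_k$ and differ in $E_i$.* In this event $i$ is also lit in $y$. Take
$$u_{x,j}=\sum_R\frac{p_x(R)}{\sqrt{p(R_k)}}\,\big|i,\ R_k,\ x\cap R_k,\ x\cap E_i\cap[j-1]\big\rangle\qquad(j\in E_i),$$
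$$v_{y,j}=\sum_{\substack{i'\text{ lit in }y\\ j\in E_{i'}}}\ \sum_{R\supseteq C_{i'}}\sqrt{p(R)}\,\big|i',\ R,\ y\cap R,\ y\cap E_{i'}\cap[j-1]\big\rangle .$$
The two sums of squared norms are at most $\tau2^k\beta^{-k}$ and $\tau P\beta^k$, so the cost is $O(\tau\sqrt P)$.

Substitute $\beta$, add the costs and apply Proposition 2. ∎

The promise is inherited by sublists. For $\mathrm{poly}(N)$ items, binary search and repetition therefore find the *first* good item, or report that none exists, with error $1/N$ and a polylogarithmic factor more queries. Ordering the list at random gives a uniformly random good item. The query bound holds even if the promise fails, although the answer may then be wrong.

**Elimination.** Suppose that a set $Y$ of rows contains a row $s$ that beats all others. Repeatedly choose a uniformly random row of $Y$ among those that beat every row chosen so far. Stop when there is none, or after $2\ell$ choices, and output the last row chosen.

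In any tournament, a random vertex is beaten by fewer than half of the vertices on average. So after $2\ell$ choices, some row remains eligible with probability at most $M2^{-2\ell}\le1/M$. The row $s$ stays eligible until it is chosen, and no row is eligible afterwards. The output is therefore $s$ with probability at least $1-1/M$. Testing eligibility reads $O(\ell^2)$ bits.

**Theorem 1.** *For every fixed $k\ge1$, every separated matrix satisfies $Q_\eta(S)=\tilde O(a_k+b_k)$. It also satisfies $Q_\eta(S)=\tilde O(N\sqrt\eta)$.*

*Proof.* We start with the second bound. With probability at least $0.99$ there are at most $100\eta N$ errors, so $x$ lies in a known set of at most $M(N+1)^{100\eta N}$ strings. Proposition 1 finds $x$ with error $0.01$ in $\tilde O(N\sqrt\eta)$ queries, and (1) then gives the row.

For the first bound, put
$$\theta=600k^2\ell,\qquad\rho=\theta\eta,\qquad W=\min\{N,\theta\rho N\},\qquad P=\theta(2\rho)^kM .$$
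If $\rho>1/2$, run Elimination on all of $S$ using Grover search. This costs $\tilde O(\sqrt M)=\tilde O(b_k)$. From now on let $\rho\le1/2$.

We first give an algorithm for the case that the hidden row $s$ is uniformly distributed in a known set $Z\subseteq S$.

*Step 1.* If $|Z|=1$, output its row. Otherwise let $m=|Z|$ and apply the Column Flip of [3]: complement columns, in both the matrix and the oracle, so that every column of $Z$ has at most $m/2$ ones. This changes neither the error pattern nor which rows beat which.

*Step 2.* Partition $Z$ without queries. While some set $C$ with $1\le|C|\le k$ is contained in more than $\rho^{|C|}m$ of the remaining rows, take such a $C$ of smallest size, breaking ties by a fixed rule. Remove the remaining rows that contain $C$. They form a *group* with *label* $C$. The rows left at the end form the *remainder*.

*Step 3.* For $h=1,\dots,k$ in turn, search for the first label of size $h$ that is contained in $x$. Use Lemma 1 with $\tau=0$, and with weight bound $N$ for $h=1$ and $W$ for $h\ge2$. As soon as a label is found, replace $Z$ by its group and return to Step 1.

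*Step 4.* If no label is found, give each row of the remainder a key consisting of $k$ of its ones. Run Elimination on the lit rows, using Lemma 1 with bounds $W$ and $P$. Since $\Delta>2k$, at most one row has too few ones to receive a key. If there is such a row, treat it as already chosen at the start of Elimination.

Every group has at most $m/2$ rows, so there are at most $\ell$ rounds. The number of queries is thus $\tilde O(a_k+b_k)$.

We now bound the error. Removing rows only lowers the counts in Step 2, so label sizes never decrease within a round. There are fewer than $\rho^{-h}$ labels of size $h$. For $1\le h\le k+1$, let $Z_h$ consist of the rows not in a group with label size less than $h$; thus $Z_{k+1}$ is the remainder. By construction,
$$\big|\{s'\in Z_h:\ C\subseteq s'\}\big|\le\rho^{|C|}m\qquad\text{whenever }|C|<h.\tag{3}$$

Consider the *ideal run*, in which $Z$ is always replaced by the group containing $s$, until $s$ is alone or in the remainder. This run depends on $s$ but not on the errors. Conditioned on its reaching a given $Z$, the row $s$ is uniform in $Z$ and the errors are independent of $s$. In such a round, four events are bad.

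1. *The label or key of $s$ is not contained in $x$.* This has probability at most $k\eta\le k/\theta$.

2. *A label $C$ is contained in $x$, although $s$ remains after the group of $C$ is removed.* Let $|C|=h$. Then $s\in Z_h$, the set $C'=s\cap C$ is a proper subset of $C$, and every bit of $C\setminus C'$ is in error. By (3), the probability for one label is at most
$$\sum_{C'\subsetneq C}\rho^{|C'|}\eta^{h-|C'|}=(\rho+\eta)^h-\rho^h .$$
The sum over all labels is at most $\sum_{h\le k}\big((1+1/\theta)^h-1\big)\le2k^2/\theta$.

3. *$s\in Z_2$ and $|x|>W$.* By (3), the expectation of $|x|\cdot\mathbf 1[s\in Z_2]$ is at most $(\rho+\eta)N$. The probability is at most $2/\theta$.

4. *$s\in Z_{k+1}$ and more than $P$ rows are lit.* By (3), the probability that $s\in Z_{k+1}$ and a given key lies in $x$ is at most $(\rho+\eta)^k$. Markov's inequality gives the bound $1/\theta$.

Over all rounds, the bad events have total probability at most $6k^2\ell/\theta=0.01$. If none occurs and the subroutines answer correctly, then the algorithm follows the ideal run and every promise it uses holds. The subroutines, Elimination and (1) add $o(1)$ to the error, which is therefore at most $0.02$.

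It remains to handle every row rather than a random one. By Markov's inequality, the algorithm for $Z$ has error at most $0.04$ on at least half of the rows of $Z$. Start with $Z=S$, discard these rows, build the algorithm for the rest, and continue. This gives at most $\ell+1$ algorithms, and each row has error at most $0.04$ under one of them. Run them all and return the output that beats the other outputs. By (1), the error is at most $0.04+M^{-2}$ for every row. ∎

## 4 Matching Lower Bounds

Theorem 4 of [3] gives an $\Omega(\sqrt{M/\#(S)})$ bound without errors, where $\#(S)$ is the largest number of ones in a column. We extend this parameter by putting
$$\#_{k,b}(S)=\max_{B\subseteq[N],\ 1\le|B|\le b}\frac{\big|\{s\in S:\ |s\cap B|\ge k\}\big|}{|B|}.$$
Thus $\#_{1,b}(S)=\#(S)$. For $k\ge2$ it can be much smaller.

**Theorem 2.** *Suppose that every row of $S$ has at most $K$ ones. Let $1\le k\le K$ and $r\ge\log M$ be integers, and let $d\ge\max\{1,\#_{k,4r}(S)\}$. Then*
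$$Q_\eta(S)\ \ge\ \frac1{12}\min\left\{\frac r{\sqrt\eta},\ \frac1{K^k}\sqrt{\frac{\eta^{k-1}M}{d}}\right\}.$$
*The same bound holds if success probability $2/3$ is required only for a uniformly random row.*

The idea is to compare the computation on $\mu_s$ with the computation on pure noise. The comparison works as long as the algorithm has recorded fewer than $k$ positions of $s$. The difficulty is that a recorded set $A$ may contain $k-1$ positions from each of about $|A|/k$ rows that share another column $j$. One query to $j$ then affects all of them. The following weights give up such rows gradually, before $j$ is recorded.

**Lemma 2.** *Under the assumptions of Theorem 2, put $D=2dK^k$. There are numbers $g_s(A)\in[0,1]$, for $s\in S$ and $|A|\le r$, such that*

1. *$g_s(\emptyset)=1$;*
2. *$g_s(A)=0$ whenever $|A\cap s|\ge k$;*
3. *$\sum_s\big(g_s(A)-g_s(A\cup\{j\})\big)^2\le D$ whenever $|A|<r$.*

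*Proof.* Let $\mathcal E$ be the set of pairs $(s,C)$ with $s\in S$, $C\subseteq s$ and $|C|=k$. For $f\in[0,1]^{\mathcal E}$, let $V(f)$ be the union of the sets $C$ over all pairs with $f(s,C)>0$. Call $f$ *admissible* if $|V(f)|\le4r$. The admissible vectors form a compact set. Let $f_A$ minimize, over this set, the function
$$F_A(f)=\frac12\sum_{(s,C)\in\mathcal E}\big(1-f(s,C)\big)^2+D\sum_{j\notin A}\ \max_{(s,C):\,j\in C}f(s,C),$$
where an empty maximum is $0$. Define $g_s(A)=1-\max_Cf_A(s,C)$.

We first show that $V=V(f_A)$ is small. Let $n$ be the number of positive coordinates of $f_A$. At most $d|V|$ rows meet $V$ in $k$ or more columns, so $n\le dK^k|V|=D|V|/2$. Subtract a small $t>0$ from every positive coordinate. The first term of $F_A$ rises by at most $tn$, and the second falls by $tD|V\setminus A|$. Minimality gives $D|V\setminus A|\le n\le D|V|/2$, and hence
$$|V(f_A)|\le2|A|.\tag{4}$$
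In particular $f_\emptyset=0$, which is property 1.

Next, set $f_A(s,C)=1$ for all pairs with $C\subseteq A$. By (4), the vector stays admissible. The second term of $F_A$ is unchanged, and the first decreases unless these coordinates were already $1$. So they were, which is property 2.

Finally, let $j\notin A$, $A'=A\cup\{j\}$, $f=f_A$ and $f'=f_{A'}$. The admissible set need not be convex, but by (4) it contains the segment from $f$ to $f'$. Each of $F_A$ and $F_{A'}$ is $\frac12\|\cdot\|^2$ plus a convex function. Minimality on this segment therefore gives
$$F_A(f')\ge F_A(f)+\tfrac12\|f-f'\|^2,\qquad F_{A'}(f)\ge F_{A'}(f')+\tfrac12\|f-f'\|^2 .$$
The function $F_A-F_{A'}$ takes values in $[0,D]$. Adding the two inequalities, we obtain
$$\|f-f'\|^2\le(F_A-F_{A'})(f')-(F_A-F_{A'})(f)\le D .$$
Property 3 follows because $(g_s(A)-g_s(A'))^2\le\sum_C(f(s,C)-f'(s,C))^2$. ∎

*Proof of Theorem 2.* Consider an algorithm that makes $T$ queries and finds a uniformly random row with probability at least $2/3$. Then $T\ge1$, and we may assume $T\le r/(12\sqrt\eta)$.

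Let $\psi_t(x)$ be the state on oracle $x$ after $t$ queries and the following unitary. For a vector-valued function $\psi$ of $x$, write
$$\|\psi\|_s^2=\mathbb E_{x\sim\mu_s}\|\psi(x)\|^2 .$$
Write $\|\psi\|_0$ for the same norm with the all-zero string in place of $s$. The unitaries $U_t$ and the query operator $(O\psi)(x)=O_x\psi(x)$ preserve all these norms.

Put $\chi_j=(x_j-\eta)/\sqrt{\eta(1-\eta)}$ and $\chi_A=\prod_{j\in A}\chi_j$. The functions $\chi_A$ are an orthonormal basis under $\mu_0$, so $\psi=\sum_A\hat\psi(A)\chi_A$ and $\|\psi\|_0^2=\sum_A\|\hat\psi(A)\|^2$. With $\gamma=1-2\eta$ and $\sigma=2\sqrt{\eta(1-\eta)}$, we have $\gamma^2+\sigma^2=1$ and
$$(-1)^{x_j}=\gamma-\sigma\chi_j,\qquad(-1)^{x_j}\chi_j=-\sigma-\gamma\chi_j.\tag{5}$$
Let $\psi^j$ be the component of $\psi$ whose query register holds $|j,1\rangle$. These components are orthogonal, and $O$ is the identity on the rest of the state. Put $w=K/\eta$.

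**Claim 1.** *If $\hat\psi(A)=0$ whenever $|A\cap s|>h$, then $\|\psi\|_s^2\le2w^h\|\psi\|_0^2$.*

Write $\psi=\sum_{C\subseteq s,\,|C|\le h}\chi_C\psi_C$, where $\psi_C$ depends only on the bits outside $s$. Since $\chi_j^2\le1/\eta$ everywhere, the Cauchy–Schwarz inequality gives
$$\|\psi(x)\|^2\le\Big(\sum_{i\le h}w^i\Big)\sum_C\|\psi_C(x)\|^2\le2w^h\sum_C\|\psi_C(x)\|^2 .$$
The distributions $\mu_s$ and $\mu_0$ agree outside $s$, so the last sum has expectation $\|\psi\|_0^2$ under $\mu_s$.

**Claim 2.** *For $t\le T$, we have $\sum_{|A|\ge r}\|\hat\psi_t(A)\|^2\le1/M$.*

Let $m_h(t)=\sum_A\binom{|A|}h\|\hat\psi_t(A)\|^2$. The unitaries $U_t$ do not affect this quantity. For $j\notin A$, equation (5) shows that a query acts orthogonally on the pair $(\phi,\phi')=(\hat\psi_t^j(A),\hat\psi_t^j(A\cup\{j\}))$. It increases the squared norm of the second entry by
$$\sigma\big(\sigma\|\phi\|^2-\sigma\|\phi'\|^2+2\gamma\,\mathrm{Re}\langle\phi,\phi'\rangle\big)\le\sigma\big(\|\phi\|^2+\|\phi'\|^2\big).$$
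Since $\binom{|A|+1}h-\binom{|A|}h=\binom{|A|}{h-1}$, we get $m_h(t+1)\le m_h(t)+\sigma m_{h-1}(t)$. Also $m_0(t)=1$, and $m_h(0)=0$ for $h\ge1$. By induction, $m_h(t)\le\sigma^h\binom th$. The sum in the claim is thus at most $(e\sigma T/r)^r\le2^{-r}\le1/M$.

Now extend the weights of Lemma 2 by $g_s(A)=0$ for $|A|>r$. Let $G_s$ be the operator that multiplies $\hat\psi(A)$ by $g_s(A)$. It commutes with every operator on the state space that does not depend on $x$. Put $\xi_{s,t}=(G_sO-OG_s)\psi_t$. By (5), its only nonzero components are
$$\hat\xi_{s,t}^{\,j}(A)=-\sigma\big(g_s(A)-g_s(A\triangle\{j\})\big)\,\hat\psi_t^j(A\triangle\{j\}).$$
They vanish when $|A\cap s|>k$, by property 2. Claim 1 therefore gives
$$\sum_s\|\xi_{s,t}\|_s^2\le2w^k\sigma^2\sum_{j,A}\|\hat\psi_t^j(A)\|^2\sum_s\big(g_s(A)-g_s(A\triangle\{j\})\big)^2\le2w^k\sigma^2(D+1).\tag{6}$$
For the last inequality, the inner sum is at most $D$ when $|A|<r$, by property 3. Otherwise it is at most $M$, and Claim 2 applies.

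Let $\varepsilon_{s,t}=\psi_t-G_s\psi_t$. Property 1 gives $\varepsilon_{s,0}=0$, and
$$\varepsilon_{s,t+1}=U_{t+1}\big(O\varepsilon_{s,t}-\xi_{s,t}\big).$$
By (6) and the triangle inequality,
$$\Big(\sum_s\|\varepsilon_{s,T}\|_s^2\Big)^{1/2}\le T\sigma\sqrt{2w^k(D+1)}.\tag{7}$$

Let $\Pi_s$ be the projector for output $s$. The coefficients of $\Pi_sG_s\psi_T$ vanish when $|A\cap s|\ge k$. By Claim 1 and the orthogonality of the projectors,
$$\sum_s\|\Pi_sG_s\psi_T\|_s^2\le2w^{k-1}\sum_s\|\Pi_s\psi_T\|_0^2\le2w^{k-1}.\tag{8}$$

The success condition says that $\sum_s\|\Pi_s\psi_T\|_s^2\ge2M/3$. Together with (7) and (8), it gives
$$\sqrt{M/3}\le w^{(k-1)/2}\Big(1+T\sigma\sqrt{w(D+1)}\Big).$$
Since $\sigma^2w\le4K$, $D+1\le3dK^k$ and $T\ge1$, the right side is at most $5TK^k\sqrt{d/\eta^{k-1}}$. The theorem follows because $5\sqrt3<12$. ∎

We apply this to the random matrices of [3], now with $M$ rows. Let $AV_M(K)$ be the $N\times M$ matrix whose entries are independently $1$ with probability $K/N$.

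**Theorem 3.** *Fix $k\ge1$ and let $K=100\ell$. With probability $1-O(1/N)$, the matrix $S=AV_M(K)$ is separated and satisfies $Q_\eta(S)=\tilde\Omega(\min\{a_k,b_{k-1}\})$.*

*Proof.* By the Chernoff bounds, a given row has more than $2K$ ones with probability at most $e^{-K/3}$. The distance between two given rows has mean at least $K$, so it is below $K/2$ with probability at most $e^{-K/8}$. As $K/2\ge\Delta$, a union bound shows that, with probability $1-O(1/N)$, the matrix is separated and all its rows have at most $2K$ ones.

Put
$$r=\ell\,\big\lceil(\eta N)^{k/(k+1)}\big\rceil,\qquad d=6MK^k(4r)^{k-1}N^{-k}+2\log N .$$
Fix a set $B$ of $b\le4r$ columns. The number of rows meeting $B$ in at least $k$ columns is binomial, with mean at most $M(Kb/N)^k\le db/6$. A binomial variable reaches a value $t$ that is at least six times its mean with probability at most $2^{-t}$ [15, Theorem 4.4]. So this number reaches $db$ with probability at most $N^{-2b}$. Summing over the at most $N^b$ sets of each size $b$, we get $\#_{k,4r}(S)\le d$ except with probability $1/(N-1)$.

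Apply Theorem 2 with row weight $2K$. Its first term is at least $a_k$. According to which summand of $d$ is larger, its second term is $\tilde\Omega(b_{k-1})$ or
$$\tilde\Omega\Big(\sqrt{\eta^{k-1}N^k/r^{k-1}}\Big)=\tilde\Omega\Big(\eta^{-1/2}(\eta N)^{k/(k+1)}\Big)=\tilde\Omega(a_k).\qquad∎$$

The upper and lower bounds now fit together.

**Theorem 4.** *Let $N\le M\le N^c$ and $1/N\le\eta\le1/4$. Then $Q(N,M,\eta)=\Phi\cdot N^{\pm o(1)}$. If $\eta\le N^{-\delta}$ or $M\le N^{2-\delta}$ for a fixed $\delta>0$, then $Q(N,M,\eta)=\tilde\Theta(\Phi)$.*

*Proof.* The sequence $b_k$ decreases to $0$. The sequence $a_k$ is nondecreasing, with
$$N^{-1/(k+1)}\cdot N\sqrt\eta\le a_k\le N\sqrt\eta.\tag{9}$$
Let $k^*$ be the least $k\ge1$ with $b_k\le a_k$. The minimum defining $\Phi$ is attained at $k^*$ or $k^*-1$, and
$$\Phi=\min\{a_{k^*},b_{k^*-1}\}.$$
For $k^*=1$, this uses $a_1=\sqrt N\le b_0$.

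If $k^*$ is bounded by a constant, Theorems 1 and 3 give $Q(N,M,\eta)=\tilde\Theta(\Phi)$. This covers both special cases. If $\eta\le N^{-\delta}$, then $b_k\le1$ for $k\ge c/\delta$. If $M\le N^{2-\delta}$, then (9) gives $b_k\le b_1\le a_k$ for $k\ge2/\delta$.

In general, fix any $k_0$ and suppose that $k^*>k_0$. Then $b_{k_0-1}>b_{k_0}>a_{k_0}$, so $a_{k_0}\le\Phi\le N\sqrt\eta$. Theorems 3 and 1 place $Q(N,M,\eta)$ in the same interval, up to polylogarithmic factors. By (9), the two quantities are within a factor $\tilde O(N^{1/(k_0+1)})$ of each other. Since $k_0$ is arbitrary, the first statement follows. ∎

**Corollary 1.** *In the same range, $Q(N,M,\eta)=\tilde O(\sqrt N)$ if and only if $\eta=\tilde O(\max\{N/M,1/N\})$. For constant $\eta$, we have $Q(N,M,\eta)=\min\{\sqrt M,N\}\cdot N^{\pm o(1)}$.*

*Proof.* Theorem 1 gives the bounds $\tilde O(\sqrt N+\sqrt{\eta M})$ and $\tilde O(N\sqrt\eta)$. They prove the "if" direction and the upper bound for constant $\eta$. Theorem 3 with $k=2$ gives
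$$Q(N,M,\eta)=\tilde\Omega\Big(\sqrt N\cdot\min\big\{(\eta N)^{1/6},\sqrt{\eta M/N}\big\}\Big),$$
which proves the "only if" direction. For constant $\eta$, Theorem 3 gives $\tilde\Omega(\min\{N^{k/(k+1)},\sqrt M\})$ for every fixed $k$. ∎

## 5 Classical Bounds

Classically, $N$ queries always suffice by (1), and the errors make almost no difference to the worst case.

**Theorem 5.** *A randomized algorithm that identifies a uniformly random row with probability $2/3$ makes at least $M/(6\,\#(S))$ queries. In the range of Theorem 4, the worst-case randomized complexity over separated matrices is $\tilde\Theta(N)$.*

*Proof.* Fix the error pattern $z$ and the coins, and run the algorithm on $z$ itself. At most $T\cdot\#(S)$ rows have a $1$ in any of the $T$ columns queried. For every other row $s$, the run on $s\oplus z$ is identical, so at most one such row is identified. Hence $T\cdot\#(S)+1\ge2M/3$, which gives the first bound. The case $k=1$ of the proof of Theorem 3 supplies a separated matrix with $\#(S)=\tilde O(M/N)$. ∎

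## 6 Concluding Remarks

When both $\eta=N^{-o(1)}$ and $M\ge N^{2-o(1)}$, our bounds match only up to a factor $N^{o(1)}$. Removing that factor, or treating superpolynomial $M$, would require estimates that remain sharp as $k$ grows. For small $\eta$, distances below $\log M$ can already make the row recoverable, and Theorem 1 as stated does not cover such matrices. Finally, our hard matrices are random. By Theorem 2, explicit ones would follow from an explicit separated family of small sets with small $\#_{k,4r}$.
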